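\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lpr}{\underline{P}}
\newcommand{\lE}{\underline{E}}
\newcommand{\ldf}{\underline{F}}
\newcommand{\udf}{\overline{F}}
\newcommand{\realsexp}{\overline{\mathbb{R}}}
\newcommand{\gambles}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{An elementary proof of the imprecise Sklar theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Montes, Miranda, Pelessoni and Vicig proved that joining two univariate $p$-boxes by a non-empty set of copulas gives a coherent bivariate $p$-box, and that some coherent bivariate $p$-boxes do not arise in this way. We prove both statements directly from the definitions, with no continuity assumption on the marginals. For the first, we write down a coherent extension as a lower limit of finite sums. For the second, two point masses suffice.
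\end{abstract}

\maketitle

\section{Introduction}

This note concerns joint models for two random variables whose distribution functions are only known to lie between given bounds, that is, in \emph{$p$-boxes} \cite{ferson}. For precisely known distributions, Sklar's theorem \cite{sklar} says that joining two marginals by a copula gives a bivariate distribution function, and that all bivariate distribution functions are so obtained. Montes, Miranda, Pelessoni and Vicig \cite[Theorem~2]{montes} showed that the first statement has a counterpart for $p$-boxes and sets of copulas, while the second does not. Our aim is a simpler proof of their theorem.

The positive half asserts that a certain lower probability is coherent, meaning that it extends suitably to all bounded functions. The proof in \cite{montes} notes that the joint bounds are envelopes of distribution functions, and then invokes a characterisation of coherence from \cite{pelessoni}. The work lies in that second step. It requires extending each distribution function, right-continuous or not, to a finitely additive expectation on all bounded functions, and then applying Walley's lower envelope theorem \cite[Section~3.3.3]{walley}.

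We keep the first step and replace the second by an explicit formula, which is checked by one telescoping sum. No extension theorem, separation argument, compactness or measure theory is needed, and no result is quoted in the proofs. For the negative half, \cite[Example~1]{montes} uses two probability tables on a $3\times 2$ space and examines the lower bound. We examine the upper bound, for which two point masses and the identity $C(1,1)=1$ are enough.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} discusses related work and contains the proof, and Section~\ref{sec:conclusions} closes with some comments.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Lower previsions and coherence}

Throughout, $\realsexp=[-\infty,+\infty]$ and $\Omega=\realsexp\times\realsexp$. We write $\gambles(\Omega)$ for the set of \emph{gambles}, the bounded real functions on $\Omega$, and identify each event with its indicator.

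\begin{definition}\cite{walley}
A map $\lE:\gambles(\Omega)\to\mathbb{R}$ is a \emph{coherent lower prevision} if, for all gambles $f,g$ and all $\lambda>0$,
\begin{itemize}
\item[(C1)] $\lE(f)\geq\inf f$;
\item[(C2)] $\lE(\lambda f)=\lambda\lE(f)$;
\item[(C3)] $\lE(f+g)\geq\lE(f)+\lE(g)$.
\end{itemize}
A real function on a family of events is a \emph{coherent lower probability} if it is the restriction of such a map.
\end{definition}

Expectations with respect to finitely supported probabilities satisfy (C1)--(C3). So does the infimum of any non-empty family of them, because the infimum of a sum is at least the sum of the infima.

\subsection{Univariate and bivariate $p$-boxes}

A univariate \emph{distribution function} is a non-decreasing map $G:\realsexp\to[0,1]$ with $G(-\infty)=0$ and $G(+\infty)=1$. No continuity is required. A \emph{univariate $p$-box} is a pair of such maps, the first lying below the second.

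\begin{definition}\cite{pelessoni}
A map $H:\Omega\to[0,1]$ is \emph{standardized} if it is non-decreasing in each argument, vanishes when either argument is $-\infty$, and satisfies $H(+\infty,+\infty)=1$. It is a \emph{distribution function} if, in addition,
\begin{equation}\label{eq:rectangle}
H(x_2,y_2)-H(x_1,y_2)-H(x_2,y_1)+H(x_1,y_1)\geq 0
\end{equation}
whenever $x_1\leq x_2$ and $y_1\leq y_2$. A \emph{bivariate $p$-box} is a pair $(\ldf,\udf)$ of standardized maps with $\ldf\leq\udf$.
\end{definition}

The \emph{marginals} of a bivariate $p$-box are given by $\ldf_{\rm X}(x)=\ldf(x,+\infty)$ and $\ldf_{\rm Y}(y)=\ldf(+\infty,y)$, and likewise for $\udf$. Put $A_{(x,y)}=[-\infty,x]\times[-\infty,y]$. The lower probability \emph{induced} by the $p$-box is
\begin{equation}\label{eq:induced}
\lpr(A_{(x,y)})=\ldf(x,y),\qquad \lpr(A_{(x,y)}^c)=1-\udf(x,y)\qquad (x,y\in\realsexp),
\end{equation}
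and the $p$-box is called \emph{coherent} if $\lpr$ is coherent.

\subsection{Copulas}

\begin{definition}\cite{nelsen}
A \emph{copula} is a map $C:[0,1]^2\to[0,1]$ that satisfies the rectangle inequality \eqref{eq:rectangle} on $[0,1]^2$, together with $C(u,0)=C(0,u)=0$ and $C(u,1)=C(1,u)=u$ for all $u\in[0,1]$.
\end{definition}

Taking $y_1=0$ or $x_1=0$ in \eqref{eq:rectangle} shows that a copula is non-decreasing in each argument.

\section{Joining marginal $p$-boxes by a set of copulas}\label{sec:main}

Given univariate $p$-boxes $(\ldf_{\rm X},\udf_{\rm X})$, $(\ldf_{\rm Y},\udf_{\rm Y})$ and a non-empty set $\C$ of copulas, the joint model of \cite{montes} is
\begin{equation}\label{eq:joint}
\ldf(x,y)=\inf_{C\in\C}C(\ldf_{\rm X}(x),\ldf_{\rm Y}(y)),\qquad
\udf(x,y)=\sup_{C\in\C}C(\udf_{\rm X}(x),\udf_{\rm Y}(y)).
\end{equation}

For precise marginals, these bounds appear in \cite[Theorem~2.4]{nelsen04}. Omladi\v{c} and Stopar \cite{fullscale} later obtained Sklar-type theorems in both directions by changing the notion of bivariate $p$-box; here we keep the original notion. Some subsequent work, such as \cite{dolzan}, calls a bivariate $p$-box coherent when its bounds are the envelopes of the distribution functions lying between them. All the $p$-boxes below are built as envelopes of distribution functions, so our statements hold under that definition too.

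The ingredients of our argument are familiar. Restricting a distribution function to a finite grid is a standard device, used for instance in \cite[Section~2]{fullscale}. The stability of coherence under infima and limits is treated in \cite[Section~2.6]{walley}. The closest precedent for our formula is the use of lower Riemann--Stieltjes integrals to extend a single univariate distribution function, by Miranda, de Cooman and Quaeghebeur \cite{miranda}. What we add is to take the infimum over the distribution functions \emph{inside} a lower limit over grids. The sums then never have to converge, and no distribution function has to be extended on its own.

\subsection{Coherence of the joint $p$-box}

\begin{proposition}\label{pr:direct}
For any two univariate $p$-boxes and any non-empty set $\C$ of copulas, Eq.~\eqref{eq:joint} defines a coherent bivariate $p$-box with the given marginals.
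\end{proposition}

\begin{proof}
Let $\HH$ consist of the functions $C(\ldf_{\rm X}(x),\ldf_{\rm Y}(y))$ and $C(\udf_{\rm X}(x),\udf_{\rm Y}(y))$ of $(x,y)$, for $C\in\C$. The marginal bounds are non-decreasing and run from $0$ to $1$, so the copula axioms make each $H\in\HH$ a distribution function. For each $C$ the first function lies below the second, whence
\begin{equation}\label{eq:envelopes}
\ldf=\inf_{H\in\HH}H,\qquad \udf=\sup_{H\in\HH}H.
\end{equation}
Envelopes of standardized maps are standardized, so $(\ldf,\udf)$ is a bivariate $p$-box. It has the given marginals because $C(u,1)=C(1,u)=u$.

Call a finite set $T=\{-\infty=t_0<\dots<t_n=+\infty\}$ a \emph{grid}. For $H\in\HH$ and a gamble $f$, put
\[
P_{H,T}(f)=\sum_{i,j=1}^{n}\bigl[H(t_i,t_j)-H(t_{i-1},t_j)-H(t_i,t_{j-1})+H(t_{i-1},t_{j-1})\bigr]f(t_i,t_j).
\]
The weights are non-negative by \eqref{eq:rectangle}. They telescope, and $H$ vanishes when an argument is $t_0$, so
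\begin{equation}\label{eq:telescope}
P_{H,T}(A_{(x,y)})=H(x,y)\qquad\text{for all }x,y\in T.
\end{equation}
Taking $x=y=+\infty$ shows that the weights add up to $1$. Thus $P_{H,T}$ is the expectation with respect to a finitely supported probability. With $S$ and $T$ ranging over grids, define
\begin{equation}\label{eq:extension}
\lE_S(f)=\inf\{P_{H,T}(f):H\in\HH,\ T\supseteq S\},\qquad
\lE(f)=\sup_S\lE_S(f).
\end{equation}

Each $\lE_S$ is an infimum of expectations, so it satisfies (C1)--(C3) and $\lE_S(f)\leq\sup f$. Hence $\lE$ is real-valued and satisfies (C1) and (C2). Moreover, $\lE_S$ increases with $S$, so for any grids $S,S'$,
\[
\lE_S(f)+\lE_{S'}(g)\leq\lE_{S\cup S'}(f)+\lE_{S\cup S'}(g)\leq\lE_{S\cup S'}(f+g)\leq\lE(f+g).
\]
Taking suprema over $S$ and $S'$ gives (C3).

Finally, fix $x,y\in\realsexp$. Since $\lE_S$ increases with $S$, the supremum in \eqref{eq:extension} may be restricted to grids containing $x$ and $y$. For every such grid, Eqs.~\eqref{eq:telescope} and~\eqref{eq:envelopes} give
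\[
\lE_S(A_{(x,y)})=\ldf(x,y),\qquad \lE_S(A_{(x,y)}^c)=1-\udf(x,y).
\]
So $\lE$ is a coherent lower prevision extending \eqref{eq:induced}.
\end{proof}

\begin{remark}
At this level of generality, the finite sums cannot be replaced by integrals against countably additive probabilities. Let all four marginal bounds be the indicator of $(0,+\infty]$. A probability compatible with them must give mass $1$ to each of the sets $(0,1/n]\times\realsexp$, and these sets decrease to the empty set. Formula \eqref{eq:extension} covers this case with no special treatment. $\blacklozenge$
\end{remark}

\subsection{Failure of the converse}

Let $P_1,P_2$ be expectations with respect to two probabilities with finite support in $\mathbb{R}^2$, and let $F_1,F_2$ be their distribution functions. Then $\ldf=\min\{F_1,F_2\}$ and $\udf=\max\{F_1,F_2\}$ form a bivariate $p$-box. It is coherent, since $\min\{P_1,P_2\}$ extends \eqref{eq:induced}.

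\begin{example}\label{ex:two-points}
Take the unit masses at $(0,1)$ and at $(1,0)$. The first gives $\udf_{\rm X}(0)=1$ and the second gives $\udf_{\rm Y}(0)=1$. Neither point lies in $A_{(0,0)}$, so $\udf(0,0)=0$. But Eq.~\eqref{eq:joint} would force
\[
\udf(0,0)=\sup_{C\in\C}C(1,1)=1,
\]
whatever the non-empty set $\C$. $\blacklozenge$
\end{example}

Together with Proposition~\ref{pr:direct}, this proves the theorem of \cite{montes}.

\begin{theorem}[{\bf Imprecise Sklar theorem}, {\cite[Theorem~2]{montes}}]\label{th:main}
\leavevmode
\begin{itemize}
\item[(a)] For any two univariate $p$-boxes on $\realsexp$ and any non-empty set of copulas, Eq.~\eqref{eq:joint} defines a bivariate $p$-box whose induced lower probability is coherent.
\item[(b)] There is a coherent bivariate $p$-box that cannot be recovered from its marginals through Eq.~\eqref{eq:joint}, for any non-empty set of copulas.
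\end{itemize}
\end{theorem}

\begin{remark}
Although Theorem~\ref{th:main} does not need it, the example in \cite{montes} also shows that the \emph{lower} bound may fail to be any function of the lower marginals. Two fair coins produce this failure for both bounds at once. Let $P_1$ be uniform on $\{(0,0),(1,2)\}$ and $P_2$ uniform on $\{(0,1),(2,0)\}$. Their distribution functions take the following values:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & $(0,+\infty)$ & $(1,+\infty)$ & $(+\infty,0)$ & $(+\infty,1)$ & $(0,0)$ & $(1,1)$\\ \hline
$F_1$ & $1/2$ & $1$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
$F_2$ & $1/2$ & $1/2$ & $1/2$ & $1$ & $0$ & $1/2$\\ \hline
\end{tabular}
\end{center}
Both lower marginals equal $1/2$ at $0$ and at $1$, yet $\ldf(0,0)=0$ and $\ldf(1,1)=1/2$. Both upper marginals equal $1$ at $1$ and at $+\infty$, yet $\udf(1,1)=1/2$ and $\udf(+\infty,+\infty)=1$. So neither bound is a function of its own marginals. $\blacklozenge$
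\end{remark}

\section{Conclusions}\label{sec:conclusions}

The positive half of the imprecise Sklar theorem comes down to two facts: a distribution function agrees on each finite grid with that of a finitely supported probability, and lower limits preserve (C1)--(C3). The negative half holds because two events can each have upper probability one while their intersection has upper probability zero.

From Eq.~\eqref{eq:envelopes} onwards, the proof of coherence uses only that $\HH$ is a non-empty set of distribution functions. It therefore also reproves the implication from \cite{pelessoni} on which the original argument relied: the envelopes of any such set form a coherent bivariate $p$-box.

The theorem deals with actual sets of copulas. It should be distinguished from the question, raised in \cite{montes}, of whether every imprecise copula in the axiomatic sense of that paper is the pair of envelopes of such a set. That question was answered in the negative in \cite{final}.

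\end{document}
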